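# Minimax Limits for the Principal Survivor Quantile Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing residual lifetimes among landmark survivors mixes the effect of treatment with a change in who survives. The principal survivor quantile contrast (PSQC) removes the second component, and we study how accurately it can be estimated without a parametric survival model. We assume monotonicity, principal ignorability, and standard design and quantile regularity conditions. The $d$ covariates have an arbitrary distribution on a cube. The principal score and the treated residual-life distribution have Hölder smoothness $\alpha$ and $\beta$, with $\alpha+\beta<d/2$. If treatment changes landmark survival for at most a fraction $p$ of patients, every estimator has worst-case error at least of order
$$
n^{-1/2}+\min\left\{(n\log n)^{-(\alpha+\beta)/d},\ p\,(pn\log n)^{-\beta/(d-\alpha)}\right\},
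$$
even in a randomized trial without censoring. When $\alpha\le1$, $0<\beta\le1$, and the treatment and censoring weights are known to order $n^{-1/2}$, we attain this bound, logarithms included, without knowing $p$. In that case we also obtain uniformly valid confidence intervals whose length adapts to $p$. If the direction of monotonicity may vary with the covariates, such intervals cannot have root-$n$ length even at $p=0$.

**Keywords:** Causal inference; Minimax lower bound; Principal stratification; Quantile residual life

## 1 Introduction

Patients who survive an early high-risk period often ask how treatment affects the time they have left. The survivors in two treatment arms are not directly comparable, because an effective treatment keeps alive some patients who would otherwise have died. Principal stratification addresses this by restricting attention to patients who would reach the landmark under either treatment (Frangakis and Rubin, 2002; Ding and Lu, 2017).

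Hong et al. (2026) formulate both comparisons for quantiles of residual lifetime. For the observed survivor quantile contrast (OSQC), they give a doubly robust estimator that needs no correct outcome model once the treatment and censoring weights are correct. Their estimator of the principal survivor quantile contrast (PSQC) needs a correct outcome model as well. Related work provides multiply robust estimators of principal effects (Jiang et al., 2022; Cheng and Li, 2025), Bayesian nonparametric inference for the PSQC (Bae et al., 2026), and sensitivity bounds (Chen et al., 2026). To our knowledge, the best accuracy attainable for the PSQC has not been determined.

The closest lower bounds concern means. Robins et al. (2009) prove the bound $n^{-2(\alpha+\beta)/(2\alpha+2\beta+d)}$ for a mean with missing data and two Hölder nuisance functions. For the related expected conditional covariance, double cross-fitting attains $n^{-(\alpha+\beta)/d}$ up to logarithms when the covariate density is bounded above and below (Newey and Robins, 2018; McClean et al., 2024). These orders differ by a power of $n$ when $\alpha+\beta<d/2$. For an average treatment effect with $k$ unstructured covariate categories, Zeng et al. (2024) obtain the lower bound $k/(n\log n)$ by moment matching. None of these bounds involves the size of a principal stratum.

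We prove a lower bound for the PSQC that depends on the proportion $p$ of protected patients, and we attain it for smoothness up to Lipschitz. Our model leaves the covariate distribution unrestricted. For fixed $p>0$, the resulting rate is $(n\log n)^{-(\alpha+\beta)/d}$. This is polynomially slower than the order of Robins et al. and logarithmically faster than the order reached by double cross-fitting. As $p$ decreases, the problem passes through an intermediate regime and then becomes root-$n$ estimable, at a threshold that we find exactly. The proofs use polynomial approximation and moment matching, following Lepski et al. (1999) and Wu and Yang (2016, 2019). The additional step is to apply these tools across covariate scales while keeping the bias a product of two local oscillations.

Section 2 gives the model and the lower bound. Section 3 constructs the estimator and confidence intervals. Section 4 examines the role of monotonicity, and Section 5 discusses limitations. Proofs are in the Appendices.

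## 2 Framework and lower bound

### 2.1 Setup and target estimand

We observe $n$ independent copies of $(X,A,Y,\Delta)$. Here $X\in\mathcal X=[0,1]^d$ is a baseline covariate, $A\in\{0,1\}$ is treatment, $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Let $T_a$ be the potential event times. Fix a landmark $t_0>0$ and a level $\tau\in(0,1)$, and put $S_a=I(T_a>t_0)$. The PSQC is $\delta^{PS}=q_1-q_0$, where
$$
F_a(r)=P(T_a-t_0\le r\mid S_0=S_1=1),\qquad q_a=\inf\{r:F_a(r)\ge\tau\}.
$$

Write $e_a(x)=P(A=a\mid X=x)$, $G_a(t\mid x)=P(C\ge t\mid A=a,X=x)$ and $\pi_a(x)=P(S_a=1\mid X=x)$. Define
$$
w(x)=\frac{\pi_0(x)}{\pi_1(x)},\qquad Q_r(x)=P(T_1-t_0\le r\mid S_1=1,X=x),\qquad \nu(dx)=\pi_1(x)P_X(dx).
$$
We call $w$ the principal score. The *protected fraction* is $p(P)=P(S_0=0,S_1=1)$.

### 2.2 Assumptions

Fix $0<\eta\le1/2$ and $K\ge1$. Time is scaled so that the quantiles of interest lie in $[0,1]$.

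For $0\le s\le1$, let $\mathcal H(s)$ contain the measurable functions $f:\mathcal X\to[0,1]$ with $|f(x)-f(y)|\le K\|x-y\|_\infty^s$. Thus $\mathcal H(0)$ imposes no smoothness. For $s>1$, the derivatives up to order $\lceil s\rceil-1$ must be bounded by $K$, and the highest ones must satisfy this inequality with exponent $s-\lceil s\rceil+1$.

**Assumption 1 (Design).** We have $T=T_A$, $T_a\perp A\mid X$, $T\perp C\mid(A,X)$ and $P(C=t_0)=0$. Moreover, $e_a(x)\ge\eta$ and $G_a(t_0+1\mid x)\ge\eta$.

**Assumption 2 (Monotonicity and principal ignorability).** We have $S_1\ge S_0$ and $T_1\perp S_0\mid(S_1=1,X)$.

**Assumption 3 (Regular quantiles).** We have $P(S_0=S_1=1)\ge\eta$ and $q_a\in[0,1]$. For $r\in[0,1]$, $|F_a(r)-\tau|\ge\eta|r-q_a|$.

**Assumption 4 (Smoothness).** There are versions with $w\in\mathcal H(\alpha)$ and $Q_r\in\mathcal H(\beta)$ for every $r\in[0,1]$.

Assumptions 1 and 2 are those of Hong et al. (2026), with uniform positivity and with censoring independence in its usual full form. Assumption 3 converts errors in probabilities into errors in quantiles. We assume no smoothness or pointwise lower bound for $\pi_1$, and $X$ need not have a density.

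Let $\mathcal P(p)$ be the set of laws that satisfy Assumptions 1–4 and have $p(P)\le p$. The constants in $\lesssim$ and $\asymp$ depend only on $(d,\alpha,\beta,K,\eta,\tau)$ and, where relevant, the confidence level.

Put $\Psi_a(\theta)=P(S_0=1)\{F_a(\theta)-\tau\}$. By Assumption 2, always-survivors have covariate measure $w\,d\nu$ and treated residual-life distribution $Q_r(x)$. Hence
$$
\Psi_1(\theta)=\int w\,(Q_\theta-\tau)\,d\nu,\qquad p(P)=\int|1-w|\,d\nu=P(S_1=1)-P(S_0=1). \tag{1}
$$
The first identity is the content of Theorem 3 of Hong et al. The second shows that monotonicity turns an $L^1$ norm of a nuisance function into a difference of two marginal probabilities.

### 2.3 A lower bound for all estimators

For $n\ge3$, define $N=n\log n$, $\kappa=\beta/(d-\alpha)$ and
$$
\rho_n(p)=\bigl(p\wedge N^{-\alpha/d}\bigr)^{1-\kappa}N^{-\kappa},\qquad r_n(p)=n^{-1/2}+\rho_n(p).
$$
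This is the rate displayed in the abstract.

**Theorem 1 (Lower bound).** *Let $\alpha,\beta\ge0$ and $\alpha+\beta<d/2$. There are constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $p\in[0,1]$,*
$$
\inf_{\widehat\delta}\ \sup_{P\in\mathcal P(p)}E_P|\widehat\delta-\delta^{PS}|\ \ge\ c\,r_n(p).
$$
*The supremum may be restricted to randomized trials with $e_a\equiv1/2$ and no censoring. If $p\le N^{-\alpha/d}(\log n)^{-2}$, it may be further restricted to trials in which $X$ is uniform on $\mathcal X$.*

The bound has three regimes, separated by $N^{-\alpha/d}$ and
$$
p_n^*=n^{-\frac{d-\alpha-2\beta}{2(d-\alpha-\beta)}}(\log n)^{\frac{\beta}{d-\alpha-\beta}}.
$$

| Protected fraction | Order of $r_n(p)$ |
|---|---|
| $p\lesssim p_n^*$ | $n^{-1/2}$ |
| $p_n^*\lesssim p\le N^{-\alpha/d}$ | $p\,(pN)^{-\beta/(d-\alpha)}$ |
| $p\ge N^{-\alpha/d}$ | $N^{-(\alpha+\beta)/d}$ |

For example, take six covariates and Lipschitz nuisance functions. Root-$n$ estimation then requires $p\lesssim n^{-3/8}(\log n)^{1/4}$, and for fixed $p>0$ the error is at least of order $(n\log n)^{-1/3}$. Appendix A contains the proof.

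**Remark (Why correct weights are not enough).** In the trials of Theorem 1 both weights are known. Inverse weighting then estimates the observed survivors' residual-life distributions at rate $n^{-1/2}$ with no smoothness. For the PSQC, the case $\alpha=\beta=0$ gives an error of at least $cp$. No augmentation can therefore make a PSQC estimator uniformly consistent on the strength of correct weights alone. The obstruction resembles that of Robins and Ritov (1997), but randomization does not remove it.

## 3 Estimation and Inference

Throughout this section, $0\le\alpha\le1$, $0<\beta\le1$ and $\alpha+\beta<d/2$. The last condition is automatic when $d\ge5$. Let $\widehat e_a\ge\eta$ and $\widehat G_a\ge\eta$ be fixed functions, for example fits from independent data. Their error is
$$
\varepsilon=\max_a\ \sup_{x,\ t\le t_0+1}\left|\frac{e_a(x)G_a(t\mid x)}{\widehat e_a(x)\widehat G_a(t\mid x)}-1\right|.
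$$

### 3.1 Reduction to counts

Draw seven independent Poisson$(n/14)$ sizes and form disjoint subsamples of those sizes. If their sum exceeds $n$, set $\widehat\delta=0$ and $\widehat p=1$. Otherwise, replace weighting by random retention:

- Retain a patient with $Y>t_0$ as a *survivor* with probability $\eta^2/\{\widehat e_A(X)\widehat G_A(t_0\mid X)\}$.
- Retain a treated patient with $\Delta=1$ and $t_0<Y\le t_0+1$ as a *death* with probability $\eta^2/\{\widehat e_1(X)\widehat G_1(Y\mid X)\}$.

For $B\subset\mathcal X$, let $M_i(B)$ count the retained treated survivors with $X\in B$ in subsample $i$, for $i=1,\dots,4$. Similarly, let $V(B)$ count the retained control survivors in subsample 5. Let $U_\theta(B)$ count the retained deaths with $Y\le t_0+\theta$ in subsample 6.

Put $m=\eta^2n/14$. When $\varepsilon=0$, the counts $M_i$, $V$ and $U_\theta$ are independent Poisson processes with intensities $m\,d\nu$, $mw\,d\nu$ and $mQ_\theta\,d\nu$.

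In subsample 7, subtract the number of retained control survivors from the number of retained treated survivors and divide by $m$. Let $\widehat p$ be the larger of this value and $n^{-1/2}$.

### 3.2 Proposed estimator

Bisect $\mathcal X$ repeatedly, cycling through the coordinates, and let $\mathcal B_j$ be the resulting partition into $2^j$ cells. Splitting a cell $B$ into $B'$ and $B''$ changes the stratified approximation to $\int wQ_\theta\,d\nu$ by
$$
\frac{\nu(B')\nu(B'')}{\nu(B)}\,(\bar w_{B'}-\bar w_{B''})(\bar Q_{B'}-\bar Q_{B''}), \tag{2}
$$
where bars denote $\nu$-averages. We estimate the two differences through exact cross-products of counts and approximate only the reciprocals of cell masses. The bias then retains both differences as factors, even in cells that are usually empty.

Let $J$ be the smallest integer with $2^J\ge\{N(\widehat p\wedge N^{-\alpha/d})\}^{d/(d-\alpha)}$. Set $L=\lceil\gamma_0J\rceil$, where $8\gamma_0=1/2-(\alpha+\beta)/d$. With $\mathcal T_L$ the Chebyshev polynomial of degree $L$, define
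$$
P_L(\lambda)=\frac{1-\mathcal T_L(1-\lambda/L)}{L\lambda}=\sum_{j\ge0}c_j\lambda^j,\qquad R(j)=\frac{1-c_{j+1}(j+1)!}{j+1}.
$$
The function $R$ estimates the reciprocal of a Poisson mean. It adapts the support-size estimator of Wu and Yang (2019). For each cell, put
$$
\begin{aligned}
D_B^V&=V(B')M_1(B'')-V(B'')M_1(B'),\\
D_B^U&=U_\theta(B')M_2(B'')-U_\theta(B'')M_2(B'),\\
Z_B&=D_B^V\,D_B^U\,R\{M_3(B')\}\,R\{M_3(B'')\}\,R\{M_4(B)\}.
\end{aligned}
$$
The treated estimating function is
$$
\widehat\Psi_1(\theta)=\underbrace{\frac{V(\mathcal X)}m\left\{\frac{U_\theta(\mathcal X)}{M_1(\mathcal X)\vee(m\eta/2)}-\tau\right\}}_{\text{observed survivors}}+\underbrace{\frac1m\sum_{j<J}\sum_{B\in\mathcal B_j}Z_B}_{\text{composition}}. \tag{3}
$$
For the control arm we keep the inverse-weighted function of Hong et al.,
$$
\widehat\Psi_0(\theta)=\frac1n\sum_{i=1}^n\frac{I(A_i=0)}{\widehat e_0(X_i)}\left\{\frac{\Delta_iI(t_0<Y_i\le t_0+\theta)}{\widehat G_0(Y_i\mid X_i)}-\frac{\tau I(Y_i>t_0)}{\widehat G_0(t_0\mid X_i)}\right\}.
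$$
Since (3) need not be monotone in $\theta$, we invert by rearrangement (Chernozhukov et al., 2010):
$$
\widehat q_a=\int_0^1I\{\widehat\Psi_a(\theta)<0\}\,d\theta,\qquad\widehat\delta=\widehat q_1-\widehat q_0.
$$

**Theorem 2 (Attainment).** *Let $0\le\alpha\le1$, $0<\beta\le1$ and $\alpha+\beta<d/2$. For every $P\in\mathcal P(1)$,*
$$
E_P|\widehat\delta-\delta^{PS}|\lesssim r_n\{p(P)\}+\varepsilon.
$$
*In particular, when $\varepsilon\lesssim n^{-1/2}$, a single estimator attains the bound of Theorem 1 for all $p$.*

The proof is in Appendix B. Under these conditions, root-$n$ estimation over $\mathcal P(p)$ is possible if and only if $p\lesssim p_n^*$. By Jensen's inequality, averaging $\widehat\delta$ over the auxiliary randomization gives a nonrandomized estimator with the same guarantee.

### 3.3 Inference

Uniformly valid confidence intervals usually cannot adapt to an unknown bias (Low, 1997). Here the bias is controlled by $p(P)$, which (1) makes easy to estimate.

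**Corollary 1 (Adaptive intervals).** *Assume the conditions of Theorem 2 and fix $\gamma\in(0,1/2)$. There is a constant $C_\gamma$ such that, for every $P\in\mathcal P(1)$ with $\varepsilon\le Kn^{-1/2}$, the interval $\widehat\delta\pm C_\gamma r_n(\widehat p)$ has coverage at least $1-\gamma$ and expected length $\lesssim r_n\{p(P)\}$. For large $n$, any interval with coverage $1-\gamma$ over $\mathcal P(p)$ has worst-case expected length $\gtrsim r_n(p)$, even with known weights.*

## 4 Supplementary Analysis: The Role of Monotonicity

Identification survives if the direction of monotonicity depends on the covariates, a relaxation used by Semenova (2025). The conditional probability of being an always-survivor is then $\pi_0\wedge\pi_1$.

Let $\mathcal P^\pm$ contain the laws that satisfy Assumptions 1 and 3 together with the following conditions:

- Given $X=x$, either $S_1\ge S_0$ almost surely or $S_1\le S_0$ almost surely.
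- In both arms, $T_a\perp S_{1-a}\mid(S_a=1,X)$.
- We have $\pi_0,\pi_1\in\mathcal H(\alpha)$ and $Q_r\in\mathcal H(\beta)$.

**Theorem 3 (Cost of an unknown direction).** *Let $\alpha,\beta\ge0$ and $\gamma\in(0,1/2)$. There is an uncensored randomized trial $P_0\in\mathcal P(0)\cap\mathcal P^\pm$ at which every interval with coverage $1-\gamma$ over $\mathcal P^\pm$ has expected length $\gtrsim n^{-2\alpha/(4\alpha+d)}$.*

At $P_0$, treatment changes nobody's survival status at the landmark. Under the conditions of Corollary 1, our interval has length of order $n^{-1/2}$ there. Without a common direction, the length must be polynomially larger, and for $\alpha=0$ it cannot shrink at all. Appendix C gives the proof.

## 5 Discussion

Reliance on an outcome model is a feature of the PSQC itself. Without such a model, the attainable accuracy depends on how many patients treatment carries past the landmark. This favors early landmarks, since $p(P)\le P(T_0\le t_0)$. It also suggests reporting the estimated protected fraction beside each PSQC. Barnatchez et al. (2026) study efficient estimation of such stratum proportions over time.

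Several limitations remain. The lower bound holds for all $\alpha+\beta<d/2$, but we have matched it only for $\alpha\le1$ and $0<\beta\le1$. Faster rates may be possible if the covariate density among survivors is smooth or bounded above and below. The estimator takes $\alpha$ and $\beta$ as known, and the intervals also use $K$. Its constants are large and we have not evaluated it numerically, so its role is to establish the attainable rate.

## A Proof of Theorem 1: Lower Bound

Since $0\le\kappa<1/2$, the function $\rho_n$ is nondecreasing and concave, with $\rho_n(0)=0$. Also $\rho_n(p)\le p$ for $p\ge n^{-1/2}$. Consequently,
$$
|\rho_n(p)-\rho_n(p')|\le|p-p'|\quad\text{whenever }p\vee p'\ge n^{-1/2}. \tag{4}
$$

### Step 1: A family of trials

Let $\phi$ be linear on $[0,\tau]$ and on $[\tau,1]$, with $\phi(0)=\phi(1)=0$ and $\phi(\tau)=1$. Take a finite measure $\mu$ on $\mathcal X$ and functions $s,u$ with $0\le s\le1$ and $|u|\le\min(\tau,1-\tau)/2$.

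Let $X\sim\mu/\mu(\mathcal X)$, let $A$ be an independent fair coin, and let $C=\infty$. Given $X$, draw the potential outcomes independently:

- $T_1-t_0$ has distribution function $r+u(X)\phi(r)$ on $[0,1]$.
- With probability $s(X)$, $T_0=t_0/2$. Otherwise $T_0-t_0$ is uniform on $[0,1]$.

Assumptions 1 and 2 hold, with $w=1-s$ and $q_0=\tau$. Moreover,
$$
F_1(r)=r+\bar u\,\phi(r),\qquad\bar u=\frac{\int(1-s)u\,d\mu}{\int(1-s)\,d\mu}.
$$
The density of $F_1$ lies in $[1/2,3/2]$. The quantile conditions of Assumption 3 therefore hold, and
$$
\delta^{PS}\text{ has the sign of }-\bar u,\qquad|\delta^{PS}|\ge\tfrac23|\bar u|. \tag{5}
$$

First take $\mu$ uniform, $s=0$ and $u\equiv\pm cn^{-1/2}$. The two laws belong to $\mathcal P(0)$, and their $n$-fold products have Kullback–Leibler divergence $O(c^2)$. For small $c$, Le Cam's two-point argument and (5) give a lower bound of order $n^{-1/2}$. This settles $p<n^{-1/2}$. From now on $p\ge n^{-1/2}$, and all $o(1)$ terms are uniform in $p$.

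### Step 2: Matching all moments except the first

Put $L=\lceil4\log n\rceil$, $\Lambda=L/11$ and $\lambda_0=1/(121L)$, so that $\Lambda=11L^2\lambda_0$.

We claim that no polynomial $g$ of degree at most $L$ is uniformly within $1/8$ of $\lambda_0/x$ on $[\lambda_0,\Lambda]$. Such a $g$ would satisfy $|g|\le9/8$ and $g(\lambda_0)-g(2\lambda_0)\ge1/4$. Markov's polynomial inequality states that $\|g'\|_\infty\le2L^2\|g\|_\infty/b$ on an interval of length $b$ (DeVore and Lorentz, 1993, Chapter 4). Since $\Lambda-\lambda_0\ge10L^2\lambda_0$, it gives $g(\lambda_0)-g(2\lambda_0)\le9/40$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[\lambda_0,\Lambda]$ of total variation norm one that annihilates these polynomials and satisfies $\int(\lambda_0/x)\,d\chi\ge1/8$.

Give $\lambda$ the distribution $(\lambda_0/x)^2|\chi|(dx)$, with the remaining mass at zero. Let $\xi\in\{\pm1\}$ be the value of $d\chi/d|\chi|$ at $\lambda$, with $\xi=1$ at zero. Then
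$$
E\lambda\le\lambda_0,\qquad E\lambda^2=\lambda_0^2,\qquad E(\xi\lambda)\ge\lambda_0/8,\qquad E(\xi\lambda^r)=0\quad(2\le r\le L). \tag{6}
$$

### Step 3: Two priors

Set
$$
t=p\wedge N^{-\alpha/d},\qquad\ell=\lfloor(Nt)^{1/(d-\alpha)}\rfloor,\qquad k=\ell^d,\qquad s_*=c_0\ell^{-\alpha},\qquad u_*=c_0\ell^{-\beta},
$$
where $c_0\le1$ is a small constant. Then $n^{1/2}\lesssim k\le N$, and
$$
s_*k/N\le p,\qquad s_*u_*k/N\asymp\rho_n(p). \tag{7}
$$

Tile $[0,1/2]^d$ by $k$ equal cubes. Call the concentric cube of half the side length the *core*. Let $\psi_i$ be the rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside cube $i$ and equal to one on its core.

Draw independent copies $(\lambda_i,\xi_i)$ of $(\lambda,\xi)$ and independent fair signs $\sigma_i$. Let $\mu$ spread mass one uniformly over $\{x_1>1/2\}$ and mass $\lambda_i/n$ uniformly over core $i$. Under the prior $\Pi_\pm$, set
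$$
s=\sum_is_i\psi_i,\qquad s_i=\frac{s_*(1\pm\xi_i\sigma_i)}2,\qquad u=\sum_iu_i\psi_i,\qquad u_i=u_*\sigma_i.
$$
The bumps have disjoint supports of width of order $1/\ell$, so Assumption 4 holds when $c_0$ is small.

### Step 4: The contrasts are separated

Let $\Gamma=\sum_i\lambda_i/n$. By (6) and Chebyshev's inequality, with probability at least $1-1/k$,
$$
\Gamma\le2k\lambda_0/n\le k/N\le1.
$$
On this event the always-survivor proportion is at least $1/2$, and $p(P)\le s_*\Gamma\le p$. Hence $P\in\mathcal P(p)$.

The numerator of $\bar u$ is $n^{-1}\sum_i\lambda_i(1-s_i)u_i$. Its mean under $\Pi_\pm$ is $\mp ks_*u_*E(\xi\lambda)/(2n)$, and its standard deviation is at most $\sqrt k\,u_*\lambda_0/n$. The ratio of the standard deviation to the absolute mean is $O(k^{\alpha/d-1/2})=o(1)$. The denominator of $\bar u$ lies in $[1,2]$ when $\Gamma\le1$. Since $\lambda_0/n\asymp1/N$, (5) and (7) give
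$$
\Pi_\pm\bigl\{P\in\mathcal P(p),\ \pm\delta^{PS}\ge c_1\rho_n(p)\bigr\}=1-o(1) \tag{8}
$$
for a constant $c_1>0$.

### Step 5: The data do not distinguish the priors

Suppose that the sample size is Poisson with mean $2n\mu(\mathcal X)$. Observations in $\{x_1>1/2\}$ have a fixed law. Under either prior, they and the observations in the different cores are mutually independent.

To core $i$, add a Poisson number of dummy observations with mean $2(\Lambda-\lambda_i)$. The total count in that core is now Poisson$(2\Lambda)$, whatever the parameters. Given the count and the parameters, the observations are independent and have the following types.

| Type | Probability |
|---|---|
| Dummy | $1-\lambda_i/\Lambda$ |
| Control, dies before $t_0$ | $\lambda_is_i/(2\Lambda)$ |
| Control, survives $t_0$ | $\lambda_i(1-s_i)/(2\Lambda)$ |
| Treated, residual life $\le\tau$ | $\lambda_i(\tau+u_i)/(2\Lambda)$ |
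| Treated, residual life $>\tau$ | $\lambda_i(1-\tau-u_i)/(2\Lambda)$ |

Given its type, the rest of an observation has a fixed law.

Each probability in the table is affine in $(\lambda_i,\ \lambda_i\sigma_i,\ \pm\lambda_i\xi_i\sigma_i)$. The probability of any sequence of at most $L$ types is thus a polynomial of degree at most $L$ in these three variables. A monomial with exponents $(j_1,j_2,j_3)$ has expectation
$$
(\pm1)^{j_3}\,E(\xi^{j_3}\lambda^{j_1+j_2+j_3})\,E(\sigma^{j_2+j_3}).
$$
This can depend on the sign only if $j_2$ and $j_3$ are both odd. In that case the degree is at least two, and the expectation vanishes by (6).

The two mixtures therefore agree in any core whose count is at most $L$. Deleting the dummies cannot increase total variation distance. The distance between the two laws of the data is thus at most
$$
k\,P\{\mathrm{Poisson}(2\Lambda)>L\}\le k\,e^{2\Lambda(e-1)-L}\le Ne^{-L/2}=o(1). \tag{9}
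$$

### Step 6: Conclusion

The Poisson sample has at least $n$ observations with probability $1-o(1)$, because $\mu(\mathcal X)\ge1$. Suppose that an estimator had risk at most $c_1\rho_n(p)/4$ throughout $\mathcal P(p)$. Apply it to $n$ randomly selected observations, and use its sign to choose between $\Pi_+$ and $\Pi_-$. By (8) and Markov's inequality, the two error probabilities would sum to at most $1/2+o(1)$. This contradicts (9).

### Step 7: Uniform covariates

Let $p\le N^{-\alpha/d}(\log n)^{-2}$. Replacing $p$ by $c_2p$ for a small constant $c_2$ changes $r_n(p)$ by at most a constant factor. If $c_2p<n^{-1/2}$, Step 1 applies. Otherwise the construction has $k\le c_2n/\log n$. Twice the volume of a core is $2\cdot4^{-d}/k$, which is then at least $\Lambda/n$.

We can therefore add never-survivors, with $T_0=T_1=t_0/2$, until the covariate measure has density two everywhere. Now $X$ is uniform. The functions $w,Q_r$ and the contrast are unchanged, the always-survivor proportion is at least $1/2$, and $p(P)$ does not increase.

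The added observations in a core have the law of the dummies of Step 5 together with an independent process of fixed intensity. Outside the cores their law is fixed. Thus (9) and Step 6 still apply. ∎

## B Proof of Theorem 2 and Corollary 1: Attainment

Both $\widehat\delta$ and $\delta^{PS}$ lie in $[-1,1]$, so we may assume $\varepsilon\le1/2$. The subsample sizes sum to more than $n$ with exponentially small probability. We may therefore analyze the procedure with an unlimited supply of observations.

Write $p=p(P)$ and condition on subsample 7. Put $k=2^J$ and $h_j=2^{-j/d}$. Then $n^{1/2}\le k\le2N$, so $J\asymp L\asymp\log n$.

### Step 1: Estimating a reciprocal

Let $M\sim\mathrm{Poisson}(\lambda)$ with $\lambda>0$. Since $P_L(0)=\mathcal T_L'(1)/L^2=1$, summing the Poisson series gives
$$
\lambda ER(M)=1-b(\lambda),\qquad b(\lambda)=e^{-\lambda}P_L(\lambda).
$$
For $\lambda\le2L$, use the bounds $|\mathcal T_L|\le1$ and $|\mathcal T_L'|\le L^2$ on $[-1,1]$. For $\lambda>2L$, use $|\mathcal T_L(1-\lambda/L)|\le(2\lambda/L)^L\le e^\lambda$. In both cases,
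$$
|b(\lambda)|\le\min\{1,\ 2/(L\lambda)\}. \tag{10}
$$

The polynomial $\mathcal T_L(1-v)$ has only positive roots. Its coefficients alternate in sign, and their absolute values sum to $\mathcal T_L(2)\le4^L$. Since $j!\le L^j$ for $j\le L$, it follows that $|c_j|\,j!\le4^L$. Hence
$$
\left|R(M)-\frac1{M+1}\right|\le4^LI(M\le L),\qquad P(M\le L)\le2^LE2^{-M}=2^Le^{-\lambda/2}.
$$
For $f\ge0$, shifting the Poisson index by two gives $E\{f(M+2)/(M+1)^2\}\le2\lambda^{-2}Ef(M)$. Taking $f=1$ and $f(j)=(\lambda-j+1)^2$ yields
$$
E\left(\frac\lambda{M+1}\right)^2\le\lambda^2\wedge2,\qquad E\left(\frac\lambda{M+1}-1\right)^2\le\frac{2(\lambda+1)}{\lambda^2}.
$$
With $\omega(\lambda)=1+32^Le^{-\lambda/4}$, these bounds imply
$$
E\{\lambda R(M)\}^2\lesssim\frac{\lambda^2\,\omega(\lambda)}{(1+\lambda)^2},\qquad\operatorname{Var}\{\lambda R(M)\}\lesssim\frac{\omega(\lambda)}{1+\lambda}. \tag{11}
$$

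### Step 2: Decomposing the target

Fix $\theta\in[0,1]$. By Assumption 1, the intensities of $M_i$, $V$ and $U_\theta$ equal their values at $\varepsilon=0$, multiplied pointwise by factors in $[1-\varepsilon,1+\varepsilon]$. We can write them as $m\,d\tilde\nu$, $m\tilde w\,d\tilde\nu$ and $m\tilde Q\,d\tilde\nu$, where
$$
|\tilde w-w|\le4\varepsilon,\qquad|\tilde Q-Q_\theta|\le4\varepsilon,\qquad\int\tilde w(\tilde Q-\tau)\,d\tilde\nu=\Psi_1(\theta)+O(\varepsilon).
$$
Let $\tilde w_j$ and $\tilde Q_j$ be the $\tilde\nu$-averages over the cells of $\mathcal B_j$. Orthogonality of martingale differences gives
$$
\begin{aligned}
\int\tilde w(\tilde Q-\tau)\,d\tilde\nu
={}&\int\tilde w_0(\tilde Q_0-\tau)\,d\tilde\nu
+\sum_{j<J}\int(\tilde w_{j+1}-\tilde w_j)(\tilde Q_{j+1}-\tilde Q_j)\,d\tilde\nu\\
&+\int(\tilde w-\tilde w_J)(\tilde Q-\tilde Q_J)\,d\tilde\nu.
\end{aligned} \tag{12}
$$
Because $\tilde\nu(\mathcal X)\ge\eta/2$, the first term of (3) estimates the first term of (12) with $L^2$ error $O(n^{-1/2})$.

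Cells of $\mathcal B_j$ have diameter at most $2h_j$. On such a cell, $\tilde w$ oscillates by $O(h_j^\alpha+\varepsilon)$ and $\tilde Q$ by $O(h_j^\beta+\varepsilon)$. The last term of (12) also equals $\int(\tilde w-1)(\tilde Q-\tilde Q_J)\,d\tilde\nu$. Using both forms and (1), its absolute value is
$$
\lesssim(p\wedge h_J^\alpha)\,h_J^\beta+\varepsilon. \tag{13}
$$

### Step 3: Bias and variance in one cell

For a cell $B$, put
$$
x=m\tilde\nu(B'),\qquad y=m\tilde\nu(B''),\qquad z=x+y,\qquad H=xy/z,\qquad v=x\wedge y.
$$
Let $d_w$ and $d_Q$ be the differences between the two child averages of $\tilde w$ and of $\tilde Q$. Both are bounded, and $H\le v$. As in (2), this cell contributes $Hd_wd_Q/m$ to the sum in (12). If $xy=0$, its contribution and $Z_B$ are both zero, so assume $xy>0$.

The five factors of $Z_B$ are independent, with $ED_B^V=xy\,d_w$ and $ED_B^U=xy\,d_Q$. Therefore
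$$
EZ_B=Hd_wd_Q\,\{1-b(x)\}\{1-b(y)\}\{1-b(z)\}.
$$
Since $H\le\min(x,y,z)$, (10) gives
$$
|EZ_B-Hd_wd_Q|\lesssim|d_wd_Q|/L. \tag{14}
$$

A product of independent Poisson variables with means $\lambda$ and $\lambda'$ has variance $\lambda\lambda'(1+\lambda+\lambda')$. Thus $D_B^V$ and $D_B^U$ each have variance $\lesssim xy(1+z)$. Write $Z_B=DW$, where
$$
D=\frac{D_B^VD_B^U}{xyz},\qquad W=xR\{M_3(B')\}\cdot yR\{M_3(B'')\}\cdot zR\{M_4(B)\}.
$$
Then $ED=Hd_wd_Q$ and
$$
\operatorname{Var}D\lesssim\frac{1+z}z\,H(d_w^2+d_Q^2)+\frac{(1+z)^2}{z^2}.
$$
For independent variables, $\operatorname{Var}(\prod_iW_i)\le\sum_i\operatorname{Var}(W_i)\prod_{j\ne i}EW_j^2$. Since $\omega$ is decreasing, (11) gives
$$
EW^2\lesssim\frac{z^2\,\omega(v)^3}{(1+z)^2},\qquad\operatorname{Var}W\lesssim\frac{\omega(v)^3}{1+v}.
$$
Now $\operatorname{Var}Z_B=\operatorname{Var}(D)\,EW^2+(ED)^2\operatorname{Var}W$. Hence
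$$
\operatorname{Var}Z_B\lesssim\omega(v)^3\{H(d_w^2+d_Q^2)+1\}\lesssim H(d_w^2+d_Q^2)+2^{15L}. \tag{15}
$$
The last step uses $H\le v$ and the boundedness of $(1+v)e^{-v/4}$.

### Step 4: Summing over cells

By (14) and $k\lesssim nL$, the total bias of the second term of (3) is
$$
\lesssim\frac1{nL}\sum_{j<J}2^j(h_j^\alpha+\varepsilon)(h_j^\beta+\varepsilon)\lesssim\frac{k^{1-(\alpha+\beta)/d}}N+\varepsilon. \tag{16}
$$
Within one level, the $Z_B$ are independent. Apply (15) within levels and the triangle inequality across levels. The standard deviation of the second term of (3) is then
$$
\lesssim n^{-1/2}\sum_{j<J}\bigl(\|\tilde w_{j+1}-\tilde w_j\|+\|\tilde Q_{j+1}-\tilde Q_j\|\bigr)+\frac{k^{1/2}\,2^{15L/2}}n,
$$
with norms in $L^2(\tilde\nu)$. We bound the three contributions in turn.

- The $\tilde Q$ increments sum to $O(1+J\varepsilon)$, because $\beta>0$.
- By Cauchy–Schwarz, orthogonality and (1), the $\tilde w$ increments sum to at most $\sqrt J\,\|1-\tilde w\|\lesssim\sqrt J(\sqrt p+\varepsilon)$.
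- The choice of $L$ gives $k^{1/2}2^{15L/2}\lesssim k^{1-(\alpha+\beta)/d-\gamma_0/2}$, so the last term is absorbed by the bound in (16).

Also $(pJ/n)^{1/2}\lesssim r_n(p)$. This is immediate if $p\le1/\log n$. Otherwise concavity gives $\rho_n(p)\ge N^{-(\alpha+\beta)/d}/\log n\gtrsim(J/n)^{1/2}$.

Put $t=\widehat p\wedge N^{-\alpha/d}$. The choice of $J$ gives
$$
k^{1-(\alpha+\beta)/d}/N\asymp t\,h_J^\beta\asymp\rho_n(\widehat p).
$$
If $\widehat p\ge N^{-\alpha/d}$, then $h_J^\alpha\le t$. Otherwise $p\le t+|\widehat p-p|$. In either case, (13) is $\lesssim\rho_n(\widehat p)+|\widehat p-p|+\varepsilon$. Using (4), we conclude that
$$
\sup_{\theta\in[0,1]}\Bigl[E\bigl\{(\widehat\Psi_1(\theta)-\Psi_1(\theta))^2\bigm|\widehat p\bigr\}\Bigr]^{1/2}\lesssim r_n(p)+|\widehat p-p|+\varepsilon. \tag{17}
$$

### Step 5: Inversion

Let $\zeta$ denote the left side of (17). For $\theta\ne q_1$, $\Psi_1(\theta)$ has the sign of $\theta-q_1$, and $|\Psi_1(\theta)|\ge\eta^2|\theta-q_1|$ by Assumption 3. Therefore
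$$
E\bigl(|\widehat q_1-q_1|\bigm|\widehat p\bigr)\le\int_0^1P\bigl(|\widehat\Psi_1-\Psi_1|\ge|\Psi_1|\bigm|\widehat p\bigr)\,d\theta\le\int_0^1\min\left\{1,\frac{\zeta^2}{\eta^4(\theta-q_1)^2}\right\}d\theta\le\frac{4\zeta}{\eta^2}.
$$
By (1) and the Poisson variance formula, $E|\widehat p-p|\lesssim n^{-1/2}+\varepsilon$. Thus $E|\widehat q_1-q_1|\lesssim r_n(p)+\varepsilon$.

The function $\widehat\Psi_0(\theta)$ is an average of bounded independent terms with mean $\Psi_0(\theta)+O(\varepsilon)$. The same inversion gives $E|\widehat q_0-q_0|\lesssim n^{-1/2}+\varepsilon$. This proves Theorem 2.

### Step 6: Confidence intervals

Let $\varepsilon\le Kn^{-1/2}$. By Markov's inequality, with probability at least $1-\gamma$ we have both $|\widehat\delta-\delta^{PS}|\lesssim r_n(p)$ and $|\widehat p-p|\lesssim n^{-1/2}$. On this event, (4) gives $r_n(p)\lesssim r_n(\widehat p)$, which proves coverage. It also gives $Er_n(\widehat p)\le r_n(p)+E|\widehat p-p|\lesssim r_n(p)$.

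Conversely, let $p\ge n^{-1/2}$ and take any interval with coverage $1-\gamma$ over $\mathcal P(p)$. By (8) and (9), under $\Pi_+$ there is probability at least $1-2\gamma-o(1)$ that $P\in\mathcal P(p)$ and the interval meets both $[c_1\rho_n(p),\infty)$ and $(-\infty,-c_1\rho_n(p)]$. Its worst-case expected length is thus $\gtrsim\rho_n(p)$. The same argument with the two laws of Appendix A, Step 1, gives $n^{-1/2}$ for every $p$. ∎

## C Proof of Theorem 3: Unknown Direction

We use the standard random-sign argument (Ingster and Suslina, 2003).

### Step 1: Construction

Let $X$ be uniform, $A$ a fair coin and $C=\infty$. Set $S_a=I\{\upsilon\le\pi_a(X)\}$ for an independent uniform variable $\upsilon$. Patients with $S_a=0$ have $T_a=t_0/2$. Given $X$, draw the residual lifetimes independently of $\upsilon$, as in Appendix A, Step 1, with $u(x)=c_0(2x_1-1)$ and $c_0$ small.

Let $P_0$ have $\pi_0=\pi_1=3/4$. Then $P_0\in\mathcal P(0)\cap\mathcal P^\pm$ and $\delta^{PS}=0$.

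Tile $[0,1/4]^d$ by $k=\ell^d$ cubes, where $\ell=\lceil n^{2/(4\alpha+d)}\rceil$. Inside cube $i$, place a rescaled copy $\psi_i$ of a fixed nonzero smooth bump that has integral zero and is bounded by one in absolute value. For $\sigma\in\{\pm1\}^k$, let $P_\sigma$ have
$$
\pi_1=\tfrac34,\qquad\pi_0=\tfrac34+s_*\sum_i\sigma_i\psi_i,\qquad s_*=c_3\ell^{-\alpha}.
$$
For small $c_3$, every $P_\sigma$ belongs to $\mathcal P^\pm$. The average of $u$ among always-survivors is
$$
\bar u=\frac{c_0\int(\pi_1-\pi_0)_+(1-2x_1)\,dx}{\int\pi_0\wedge\pi_1\,dx}\gtrsim s_*.
$$
By (5), there is $c_4>0$ such that $\delta^{PS}\le-c_4s_*$ for every $\sigma$.

### Step 2: Indistinguishability

Let $f_\sigma$ be the likelihood ratio of one observation under $P_\sigma$ to $P_0$. Only the control survival indicator is affected, so
$$
E_{P_0}(f_\sigma f_{\sigma'})=1+\tfrac83s_*^2\sum_i\sigma_i\sigma_i'\int\psi_i^2,\qquad\tfrac83\int\psi_i^2\le\frac1k.
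$$
Let $\bar P$ be the uniform mixture of the laws $P_\sigma^{\otimes n}$. The inequalities $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$ give
$$
1+\chi^2(\bar P,P_0^{\otimes n})\le\exp\{n^2s_*^4/(2k)\}\le\exp(c_3^4/2).
$$
Choose $c_3$ so that the total variation distance is at most $(1-2\gamma)/2$. Under $P_0$, any interval with coverage $1-\gamma$ over $\mathcal P^\pm$ then contains both zero and a point at or below $-c_4s_*$ with probability at least $(1-2\gamma)/2$. Its expected length is therefore $\gtrsim s_*\asymp n^{-2\alpha/(4\alpha+d)}$. ∎
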